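# The Price of Free Choice in Crowdsourcing Specialized Tasks with Inflexible Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skill-based crowdsourcing platforms let customers pick their own agents. Chatterjee, Borokhovich, Varshney, and Vishwanath showed that this freedom can be nearly costless even when each step of a task must go to a single agent, assuming among other things that all steps have the same size. We determine the worst-case cost when sizes differ. The platform may order and withhold steps adaptively, and each customer may pick any qualified agent with enough hours left.

Suppose agents can divide their hours freely among their skills. With $K$ step types, the fraction of the capacity region that can be guaranteed against all customer choices is exactly $1/(2K(1-2^{-1/K}))$, which decreases to $1/\ln 4\approx 0.721$. For logarithmic backlog, the fraction that can be guaranteed for all $K$ is exactly $1/2$. Attaining the latter assumes known mean rates, independent light-tailed processes, and per-type arrival rates above a constant times $\log K$. Both lower bounds hold against every scheme, with one skill, no precedence constraints, and sizes arbitrarily close to equal. We also find the free-choice capacity region for fixed types and many agents, and show that no positive fraction can be guaranteed across systems whose agents fix their hours per skill.

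## I. Introduction

Customers of a skill-based crowdsourcing platform expect to choose who does their work. The platform can decide whose turn it is, but a customer whose turn has come may hire any qualified agent. Such choices can waste hours, since the chosen agent may be left with too little time for anything else.

Chatterjee, Borokhovich, Varshney, and Vishwanath [1], building on [2], study platforms whose tasks consist of steps with precedence constraints. One of their settings has *flexible agents*, who divide their hours freely among their skills, and *inflexible steps*, each of which needs a single agent. For this setting they give a scheme, Restricted Greedy, that leaves the choice of agents to customers. In large systems with $N$ task types and light-tailed processes, it stabilizes any fixed fraction $\alpha<1$ of the capacity region and leaves $O(\log N)$ steps unallocated with high probability [1, Thm. 7]. The theorem assumes that the agents' skill sets partition the skills and that all steps have one size. The authors consider the second assumption mild, because sizes are often nearly equal in practice.

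Queues with unequal job sizes have been studied extensively in cloud computing [3], [4], [5], but there the scheduler decides what runs on each server. One standard guarantee survives when customers decide instead. Sorting by weight per hour fills any agent to at least half of the best possible weight [6], and together with back-pressure weights [7] this gives half of the capacity region. We know of no better earlier guarantee for general sizes, and of no lower bound against all schemes.

Two static problems are closer to ours. In max-min greedy matching, one player orders unit-size customers and another chooses their partners. Eden, Feige, and Feldman [8] guarantee a $0.51$ fraction of a perfect matching with a fixed order, and observe that an adaptive order loses nothing. Disser, Klimm, Megow, and Stiller [9] order items for a single knapsack of unknown capacity and show that $1/2$ is the best deterministic guarantee. A platform has more power than in [9]. It sees every agent and every choice, may interleave step types, and may average over epochs. With a single agent it could produce any packing it wished.

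We show that this power largely disappears in a crowd, and we compute what is lost.

- For fixed types and many agents, the rates that can be guaranteed are asymptotically the mixtures of strict priority orders (Thm. 1).
- With $K$ step types, the worst-case fraction of capacity is exactly
$$\rho_K=\frac{1}{2K(1-2^{-1/K})}$$
(Thms. 2 and 3). For example, $\rho_2\approx0.854$, $\rho_{10}\approx0.747$, and $\rho_K\downarrow 1/\ln4$.
- The worst-case threshold for logarithmic backlog is smaller, namely $1/2$, under the statistical assumptions of Sec. VI (Thms. 4 and 5).

Both lower bounds use sizes in $(1,1+\delta]$ for arbitrarily small $\delta$. Hence neither guarantee of [1, Thm. 7] extends from equal to nearly equal sizes, whichever free-choice scheme is used.

Secs. II and III give the model and definitions, and Sec. IV describes the capacity region. Secs. V and VI treat throughput and backlog, and Sec. VII treats inflexible agents. All proofs are in the Appendix.

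## II. System Model

We use the model of [1] with a single index for step types. An agent of type $m\in[M]$ has a skill set and $h_m$ hours. A task of type $j\in[N]$ is a rooted tree of steps. There are $K$ step types in all. Step type $i$ belongs to task type $j(i)$, needs a set of skills, has total size $x_i>0$, and has parent $p(i)$ unless it is a root.

Allocation takes place at epochs $t=0,1,\dots$, and allocated work is finished before the next epoch. A step *fits* an agent who has its skills and at least $x_i$ unassigned hours. An agent is *idle* if it has received no step in the current epoch.

Just before epoch $t$, $A_j(t)$ tasks of type $j$ arrive. At the epoch, $U_m(t)$ agents of type $m$ are available. The vectors $A(t)$ and $U(t)$ form independent i.i.d. sequences with finite second moments and means $\lambda$ and $\mu$. We assume that each step type fits an idle agent of some type with $\mu_m>0$. Write
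$$R(t)=\sum_m U_m(t),\qquad \bar\mu=\sum_m\mu_m,\qquad B=\frac{\max_m h_m}{\min_i x_i}.$$
No agent takes more than $B$ steps in an epoch.

Let $Q_i(t)$ count the type-$i$ steps that are ready at epoch $t$, and let $D_i(t)$ count those allocated. Then
$$Q_i(t+1)=Q_i(t)-D_i(t)+\begin{cases}A_{j(i)}(t+1)& i\text{ a root},\\ D_{p(i)}(t)&\text{otherwise.}\end{cases}\tag{1}$$
The *backlog* is $L(t)=\sum_iL_i(t)$, where $L_i(t)=Q_i(t)-D_i(t)$.

## III. Notions of Optimality

**Definition 1.** In a *free-choice scheme*, the platform repeatedly releases a ready step that fits some agent, and the customer assigns it to any agent that it fits. The platform may end the epoch at any time. It may randomize and may use the statistics and the entire past, including earlier choices in the same epoch.

Restricted Greedy is such a scheme. We do not let the platform hide qualified agents, since showing each customer a single agent would reproduce any centralized allocation.

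**Definition 2.** A *customer rule* selects the agent as a possibly random function of the past. A scheme is *stable* under a rule if $\sup_t\mathbf E\|Q(t)\|_1<\infty$ from every initial state.

This is equivalent to the stability notion of [1].

Our benchmark is centralized allocation. Let $Z_m\subset\mathbb Z_+^K$ be the set of step-count vectors that one type-$m$ agent can serve. Put $\lambda^E_i=\lambda_{j(i)}$ and
$$\mathcal C=\Big\{\lambda:\ \lambda^E\in\sum_m\mu_m\operatorname{conv}Z_m\Big\}.$$
This is the capacity region of [1, Thm. 1], written out for inflexible steps.

## IV. Capacity Under Free Choice

An *order* is a possibly empty list of distinct step types, and $\Pi$ is the set of orders. Given $\pi\in\Pi$, fill an idle type-$m$ agent with as many steps of the first type as fit, then as many of the second, and so on. Call the resulting vector $g_m(\pi)$.

The platform *runs* $\pi$ by releasing each type in turn until it fits no agent. This is possible whenever every type in $\pi$ has at least $BR(t)$ ready steps. Whatever the customers choose, it yields
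$$D(t)=\sum_mU_m(t)\,g_m(\pi).\tag{2}$$
Define
$$g(\pi)=\sum_m\mu_mg_m(\pi),\qquad \mathbf G=\operatorname{conv}\{g(\pi):\pi\in\Pi\}.$$

One simple customer rule prevents every scheme from doing much better.

**Repeat Hiring.** A type-$i$ step goes to the agent who received the previous type-$i$ step of the epoch, if there is one and the step fits. Otherwise it goes to a uniformly random agent among those it fits.

**Theorem 1.**

(a) *If $\lambda^E$ is in the interior of $\mathbf G$, then some free-choice scheme is stable under every customer rule.*

(b) *If $\bar\mu\ge2$ and some free-choice scheme is stable under Repeat Hiring, then the $\ell_1$ distance from $\lambda^E$ to $\mathbf G$ is at most*
$$\Delta=B\sum_m\sqrt{\operatorname{Var}U_m(t)}+c\sqrt{\bar\mu\ln\bar\mu},$$
*where $c$ depends only on $K$ and $B$.*

Suppose the types are fixed and availability is Poisson with means proportional to $n$. Then $\mathbf G$ grows linearly in $n$, while $\Delta=O(\sqrt{n\ln n})$. So $\{\lambda:\lambda^E\in\mathbf G\}$ is asymptotically the free-choice capacity region.

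## V. Flexible Agents and Inflexible Steps: Throughput

### A. Decentralized Allocation

One order has to serve agents with different hours and skills. The useful fact is that if all ratios of weights are powers of two, sorting by weight per hour is optimal for every agent at once. We therefore round the weights and leave the sizes alone. Greedy optimality for special knapsack coefficients is a classical theme [10], [11], and power-of-two rounding with an optimized base goes back to Roundy [12].

**Algorithm 1: Rounded Greedy** (at epoch $t$)

1. Set $w_i=Q_i(t)-\sum_{i':p(i')=i}Q_{i'}(t)$ and $I=\{i:w_i>BR(t)\}$. If $I$ is empty, release nothing.
2. For $k,i\in I$, set $v^k_i=w_k2^{\lfloor\log_2(w_i/w_k)\rfloor}$. Let $\pi^k$ list $I$ by nonincreasing $v_i^k/x_i$.
3. Run the order $\pi^k$ that maximizes $\sum_mU_m(t)\,w\cdot g_m(\pi^k)$.

The scheme uses no statistics and at most $K$ sorts per epoch.

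**Theorem 2.** *For any skill sets, hours, sizes, and precedence trees, and any $\lambda\in\alpha\mathcal C$ with $\alpha<\rho_K$, Rounded Greedy is stable under every customer rule.*

### B. Lower Bound

Fix $K$, $\delta\in(0,1/2)$, a load $\alpha$, and a scale $n$, and put $q=2^{-1/K}$. The *ladder system* has one skill, $K$ single-step task types, and $K$ agent types. Arrivals and availabilities are independent Poisson variables, and
$$x_i=1+\delta2^{i-K},\qquad h_m=2x_m,\qquad \mu_m=nq^m,\qquad \lambda_i=2\alpha\mu_i.$$
Giving two type-$m$ steps to each type-$m$ agent shows that $\lambda\in\alpha\mathcal C$.

Any one step fits any idle agent, and no agent can take three. Moreover,
$$\text{steps of types } i,i' \text{ fit together on a type-}m\text{ agent}\iff\max(i,i')\le m,\tag{3}$$
because $i>m$ gives $x_i+x_{i'}>2+\delta2^{m+1-K}=h_m$.

Rapidly growing size increments that decide whether one or two items fit also appear in the lower bound of [9]. Here the agent populations are chosen to make all orders equally bad, and Thm. 1 passes from orders to adaptive schemes.

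**Theorem 3.** *Fix $K$, $\delta$, and $\alpha>\rho_K$. For all sufficiently large $n$, no free-choice scheme is stable on the ladder system under Repeat Hiring.*

The example also fits the crowd-scaling regime of [1]. Take $S$ skills, with an independent ladder of scale $n=S^2$ on each. Split every task type into $S$ identical types of equal rate, and let customers ignore the split. Then $N=KS^2$, $M=KS$, and $\lambda_j=\Theta(\sqrt N)$, and the distinct skill sets partition the skills. For any one ladder, the other ladders and the split labels amount to private randomness for the platform. So Thm. 3, and Thm. 5 below, apply to this system too.

## VI. Flexible Agents and Inflexible Steps: Backlog

Rounded Greedy relies on long queues, serving some types in one epoch and others in the next. A small backlog requires serving the right mixture within every epoch.

### A. Decentralized Allocation

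In this subsection we assume that the $U_m(t)$ are independent across $m$, and that every $X\in\{A_j(t),U_m(t)\}$ satisfies
$$\ln\mathbf Ee^{\theta X}\le(\theta+\theta^2)\,\mathbf EX\qquad(|\theta|\le1).\tag{4}$$
The Poisson- and Gaussian-dominated variables of [1] satisfy (4). Choose units so that $\min_ix_i=1$.

For $\lambda\in\alpha\mathcal C$, find $\psi_{m,i}\ge0$, vanishing unless $i$ fits an idle type-$m$ agent, such that
$$\sum_i\psi_{m,i}\le1,\qquad\sum_m\mu_mh_m\psi_{m,i}\ge\lambda_{j(i)}x_i/\alpha.\tag{5}$$
These linear constraints are feasible: write $\lambda^E=\alpha\sum_m\mu_mz_m$ with $z_m\in\operatorname{conv}Z_m$ and take $\psi_{m,i}=x_iz_{m,i}/h_m$. For $\alpha<1/2$, let $\beta$ be the midpoint of $(2,1/\alpha)$, and set
$$\kappa=\beta-2,\qquad\eta=\frac{\kappa}{2(B+\kappa)^2},\qquad\Lambda=\frac{\ln 2K}{\eta}.$$

**Algorithm 2: Earmarking** (at epoch $t$)

1. Independently give each type-$m$ agent at most one earmark, equal to $i$ with probability $\psi_{m,i}$. Throughout the epoch, let $Y_i$ be the unassigned hours of the agents currently earmarked $i$.
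2. Set the quota $H_i(t)=\lfloor (Y_i-\Lambda)^+/(\beta x_i)\rfloor$ and let $r_i=\min\{Q_i(t),H_i(t)\}$.
3. While some $r_i>0$:
   - Among types with $r_i>0$, release a step of the type with the largest *deficit* $d_i=\beta x_ir_i-Y_i$, and reduce $r_i$ by one.
   - Erase the earmark of the agent the customer chose. Earmark that agent $i$ if type $i$ still fits it.

Earmarks are private bookkeeping and do not restrict customers. If all sizes are equal, we allow any $\alpha<1$. In that case we first round each $h_m$ down to an integer, which changes no feasible allocation, and discard agents with no hours. We then take $\beta$ to be the midpoint of $(1,1/\alpha)$ and $\kappa=\beta-1$.

**Theorem 4.** *Make the assumptions above, and let $\alpha<1/2$, or $\alpha<1$ if all sizes are equal. There are $c_0,c_1>0$, depending only on $\alpha$ and $B$, with the following property. If $\lambda\in\alpha\mathcal C$ and $\lambda_{\min}=\min_j\lambda_j\ge c_0\ln 2K$, then under every customer rule Earmarking is stable and*
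$$\limsup_{t\to\infty}\mathbf EL(t)\le e^{-c_1\lambda_{\min}}\le N^{-2}.$$

Thus the long-run probability of any backlog at all is at most $N^{-2}$, for arbitrary skill sets and precedence trees. For equal sizes this removes the partition assumption of [1, Thm. 7]. In exchange it needs adaptive releases, known means, and logarithmic rates where [1] asks only for $\lambda_j\to\infty$.

### B. Lower Bound

**Theorem 5.** *Fix $K$, $\delta$, and $\alpha>1/2+1/K$. There is a deterministic customer rule on the ladder system such that, for every free-choice scheme, initial state, and epoch $t\ge1$,*
$$L(t)\ge\Big(\alpha-\frac12-\frac1K\Big)\bar\mu$$
*with probability $1-e^{-\Omega(n)}$, uniformly in these choices.*

So at any load above $1/2$ there are systems whose backlog is a constant fraction of an epoch's arrivals. In the crowd-scaled version it is $\Omega(N^{3/2})$. For $K\ge5$ and large $n$, the ladder shows three regimes.

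| Load | Best guarantee under free choice |
|---|---|
| $\alpha<1/2$ | stable, with no backlog with high probability |
| $1/2+1/K<\alpha<\rho_K$ | stable, but with backlog $\Omega(n)$ |
| $\alpha>\rho_K$ | unstable |

## VII. Inflexible Agents and Inflexible Steps

An inflexible agent fixes its hours for each skill, and a step fits if enough hours remain in every skill it needs. With $Z_m$ and $\mathcal C$ defined accordingly, there is no positive guarantee independent of $K$.

**Theorem 6.** *For every $K$ and $\alpha>3/K$, there is a system with inflexible agents, two skills, $K$ single-step task types, Poisson processes, and $\lambda\in\alpha\mathcal C$ in which no free-choice scheme is stable under Repeat Hiring.*

## VIII. Conclusion

With flexible agents, free choice costs no throughput in large systems when sizes are equal. Arbitrarily small differences in size can cost a factor $\ln4$ in throughput, and a factor $2$ if the backlog must be logarithmic. Simple schemes match both factors under the stated assumptions. In the ladder system an agent takes at most two steps. The exact constants when all steps are small relative to agents' hours remain open.

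## Appendix: Proofs

Let $\mathcal F_t$ be the history before the agents of epoch $t$ appear, including $Q(t)$. For an $\mathcal F_t$-measurable $y\in\mathbb R^K$, put $w_i=y_i-\sum_{i':p(i')=i}y_{i'}$. Then $y_i$ is the sum of $w$ over the subtree rooted at $i$, and (1) gives
$$\mathbf E\big[y\cdot(Q(t+1)-Q(t))\mid\mathcal F_t\big]=w\cdot\big(\lambda^E-\mathbf E[D(t)\mid\mathcal F_t]\big).\tag{6}$$
We also have
$$\|Q(t+1)-Q(t)\|_1\le\|A(t+1)\|_1+KBR(t).\tag{7}$$
We use Hoeffding's lemma: if $X$ lies in an interval of length $b$, then $\ln\mathbf Ee^{\theta X}\le\theta\mathbf EX+\theta^2b^2/8$.

### A. Proof of Theorem 1

We begin with a standard kind of drift criterion, proved here in the form we need.

**Lemma 1.** *Let $V(t)\ge0$ be adapted, with $V(0)$ constant and $|V(t+1)-V(t)|\le W(t)$. Suppose the $W(t)$ are identically distributed with finite second moment, and $W(t)$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. If there are $b,\epsilon>0$ such that $\mathbf E[V(t+1)-V(t)\mid\mathcal F_t]\le-\epsilon$ whenever $V(t)>b$, then $\sup_t\mathbf EV(t)<\infty$.*

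*Proof.* Choose $c\ge\epsilon$ such that $\zeta(t)=W(t)\mathbf 1\{W(t)>c\}$ has mean at most $\epsilon/4$. Let $\xi(t)=(V(t+1)-V(t))\mathbf 1\{W(t)\le c\}$ if $V(t)>b$, and $\xi(t)=-\epsilon$ otherwise. Then $|\xi(t)|\le c$ and $\mathbf E[\xi(t)\mid\mathcal F_t]\le-3\epsilon/4$.

Sum the increments from the last time before $t$ at which $V\le b$, or from time $0$ if there is none. This gives
$$V(t)\le V(0)+b+c+\epsilon+\max_{s\le t}\sum_{u=s}^{t-1}\big(\xi(u)+\tfrac\epsilon2\big)+\max_{s\le t}\sum_{u=s}^{t-1}\big(\zeta(u)-\tfrac\epsilon2\big).$$
For a small $\theta>0$, Hoeffding's lemma gives $\mathbf E[e^{\theta(\xi(u)+\epsilon/2)}\mid\mathcal F_u]\le\nu<1$. So the first maximum has exponential moment at most $\sum_{k\ge0}\nu^k$. The second is stochastically at most the supremum of a random walk whose i.i.d. increments have negative mean and finite variance. Such a supremum has finite mean [13]. ∎

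*Part (a).* An order can be run only if its steps are present. We therefore use a Lyapunov function that also pushes queues away from zero, in the spirit of [14].

Choose $\epsilon\in(0,1]$ with $\lambda^E+[-\epsilon,\epsilon]^K\subset\mathbf G$. In particular every $\lambda_j>0$. Put $\bar\lambda=\sum_j\lambda_j$, and let $\gamma_i>0$ be the $i$th coordinate of $g((i))$. Working down each tree, choose $s_i\ge1$ such that
$$s_i\lambda_{j(i)}\ge\bar\lambda+1\ \text{ for roots},\qquad\gamma_{p(i)}(s_i-s_{p(i)}-K)\ge\bar\lambda+1\ \text{ otherwise}.$$
Let $\varphi_i\ge0$ have derivative $-s_i$ on $[0,1]$ and $1$ on $[2,\infty)$, with the derivative interpolated linearly between. For a large constant $T$, put
$$V=T\sum_i\varphi_i(Q_i/T),\qquad y_i=\varphi_i'(Q_i/T)\in[-s_i,1],$$
and define $w$ as in (6). Note that $w\cdot\lambda^E=\sum_{i\text{ root}}y_i\lambda_{j(i)}\le\bar\lambda$.

Call $i$ *short* if $Q_i<T$. Select an order $\pi$ as follows.

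1. If some root is short, take the empty order. Then $w\cdot(\lambda^E-g(\pi))\le-1$ by the choice of $s_i$.
2. If no root is short but some type is, pick a short $i$ whose parent $p$ is not short, and take $\pi=(p)$. Since $w_p\ge s_i-s_p-K$, again $w\cdot(\lambda^E-g(\pi))\le-1$.
3. If no type is short, maximize $w\cdot g(\pi)$. Then $w\cdot(\lambda^E-g(\pi))\le-\epsilon\|w\|_1$. If some $Q_i\ge2T$, then $y_i=1$ and so $\|w\|_1\ge1$.

Run $\pi$ if $BR(t)\le T$, and otherwise release nothing. This is possible because $\pi$ has no short type. By (2), $\mathbf E[D(t)\mid\mathcal F_t]$ is within $B\,\mathbf E[R;BR>T]$ of $g(\pi)$ in $\ell_1$.

The vector $w$ is bounded independently of $T$, and the gradient of $V$ is $O(1/T)$-Lipschitz. By (6) and (7), the drift of $V$ is thus at most $w\cdot(\lambda^E-g(\pi))+o(1)$ as $T\to\infty$, uniformly in $Q$. For large $T$ it is at most $-\epsilon/2$ outside $[0,2T]^K$. Lemma 1 applies by (7), and $Q_i\le2T+V$ gives stability.

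*Part (b).* The main step concerns a single epoch. It uses a soft-maximum potential, as in prediction with expert advice [15].

**Lemma 2.** *Under Repeat Hiring, every free-choice scheme satisfies*
$$\mathbf E[w\cdot D(t)\mid\mathcal F_t]\le\max_\pi w\cdot g(\pi)+\Delta\qquad\text{for all }w\in[-1,1]^K.$$

*Proof.* Condition on $\mathcal F_t$ and $U(t)$. Say that type $i$ *holds* an agent if that agent received the latest type-$i$ step and $i$ still fits it. At most $K$ agents are held at any time. A release of a type that holds no agent is a *draw*. An agent becomes permanently *spoiled* if it is drawn while held.

Let $\tau_a$ be the list of types that have drawn agent $a$. For any list $\tau$, let $g_a(\tau)$ be the result of filling $a$ from idle in that order. Repeated entries add nothing.

Between consecutive draws, an unspoiled agent receives only the type that last drew it, and it remains held until that type no longer fits. By induction, *the load of an unspoiled agent is at most $g_a(\tau_a)$ coordinatewise, with equality if the agent is not held.*

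Writing lists side by side for concatenation, define
$$J_\pi=\sum_{a\text{ unspoiled}}w\cdot g_a(\tau_a\pi),\qquad\pi\in\Pi.$$
These quantities change only at draws. Consider a draw of type $i$, and let $F$ be the set of agents that $i$ fits. If $a\in F$ is drawn, $J_\pi$ changes by
$$\delta_\pi(a)=\begin{cases}w\cdot g_a(\tau_a i\pi)-w\cdot g_a(\tau_a\pi)&a\text{ unspoiled and not held},\\-w\cdot g_a(\tau_a\pi)&a\text{ unspoiled and held},\\0&a\text{ spoiled}.\end{cases}$$
In every case $|\delta_\pi(a)|\le2B$.

For an unspoiled $a\notin F$, type $i$ does not fit on top of $g_a(\tau_a)$ either, so $g_a(\tau_ai\pi)=g_a(\tau_a\pi)$. The list $i\pi$, with any repetition deleted, is itself an order. Hence
$$\sum_{a\in F}\delta_\pi(a)\le J_{i\pi}-J_\pi+KB\le\max_{\pi'}J_{\pi'}-J_\pi+KB.\tag{8}$$

For $\theta>0$, let $\Phi=\theta^{-1}\ln\sum_\pi e^{\theta J_\pi}$ and $\ell=\ln|\Pi|$. Let $P$ be the distribution with $P_\pi\propto e^{\theta J_\pi}$. Its entropy is at most $\ell$, so
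$$\max_\pi J_\pi\le\Phi\le\sum_\pi P_\pi J_\pi+\ell/\theta.\tag{9}$$
By Hoeffding's lemma, drawing $a$ raises $\Phi$ by at most $\sum_\pi P_\pi\delta_\pi(a)+2\theta B^2$. The draw is uniform on $F$, and it spoils an agent with probability at most $K/|F|$.

Let $\Phi'$ be $\Phi$ plus $B$ times the number of spoiled agents. By (8) and (9), the conditional expected increase of $\Phi'$ at the draw is at most
$$\frac{\ell/\theta+2KB}{|F|}+2\theta B^2.$$

A type draws again only after it has ceased to fit its previous agent. So the sets $F$ at successive draws of one type strictly decrease. There are therefore at most $KR$ draws, and over all of them $\sum1/|F|\le K(1+\ln(1+R))$.

At the start of the epoch,
$$\Phi'\le\max_\pi w\cdot g(\pi)+B\|U(t)-\mu\|_1+\ell/\theta.$$
At the end, $w\cdot D(t)$ differs from $J_\emptyset$ by at most $B$ for each spoiled or held agent, so $w\cdot D(t)\le\Phi'+KB$. Sum the increments and average over $U(t)$, using Jensen's inequality. The expected excess over $\max_\pi w\cdot g(\pi)$ is at most
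$$B\sum_m\sqrt{\operatorname{Var}U_m}+\frac\ell\theta+KB+K\Big(\frac\ell\theta+2KB\Big)\big(1+\ln(1+\bar\mu)\big)+2\theta B^2K\bar\mu.$$
Taking $\theta=\sqrt{(\ln\bar\mu)/\bar\mu}$ proves the lemma. ∎

Suppose the scheme is stable. Summing (1) over time and working down each tree shows that the time average of $\mathbf ED(t)$ tends to $\lambda^E$. Lemma 2 then gives $w\cdot\lambda^E-\max_{z\in\mathbf G}w\cdot z\le\Delta$ for all $w\in[-1,1]^K$. The maximum of the left side over these $w$ is the $\ell_1$ distance from $\lambda^E$ to $\mathbf G$. ∎

### B. Proof of Theorem 2

**Lemma 3.** *Let $v_i>0$ for $i\in I$, with every ratio $v_i/v_{i'}$ an integer power of two, and let $v_i=0$ outside $I$. If $\pi$ lists $I$ by nonincreasing $v_i/x_i$, then $v\cdot g_m(\pi)=\max_{z\in Z_m}v\cdot z$ for every $m$.*

*Proof.* Discard the types outside $I$ and those for which the agent lacks a skill. We use induction on the number of remaining types, for arbitrary hours $h$. Call the first type $1$, and take an optimal $z$ with $z_1$ as large as possible.

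Suppose the steps of other types in $z$ have total value at least $v_1$. Then some subset of them has value $kv_1$ for a positive integer $k$. Indeed, a single step of value at least $v_1$ will do. If there is none, add the steps in nonincreasing order of value. Each value divides both $v_1$ and the preceding partial sum, so some partial sum equals $v_1$.

Since type $1$ has the greatest value per hour, this subset uses at least $kx_1$ hours. Replacing it by $k$ steps of type $1$ contradicts the choice of $z$.

Hence $\lfloor h/x_1\rfloor v_1\le v\cdot z<(z_1+1)v_1$, which forces $z_1=\lfloor h/x_1\rfloor$. Apply the induction hypothesis to the remaining hours and types. ∎

**Lemma 4.** *For the rounded weights in Algorithm 1, there is a probability distribution $P$ on $I$ with $\sum_kP_kv_i^k\ge\rho_Kw_i$ for every $i\in I$.*

*Proof.* Write $w_i=2^{e_i}f_i$ with $e_i\in\mathbb Z$ and $f_i\in[1,2)$. Number $I$ so that $f_1\le\dots\le f_s$. Put $f_0=f_s/2$ and $a_k=1-f_{k-1}/f_k\ge0$.

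The ratio $v^k_i/w_i$ equals $f_k/f_i$ for $k\le i$ and is at least $f_k/(2f_i)$ for $k>i$. Therefore
$$\sum_ka_k\frac{v_i^k}{w_i}\ge\frac{(f_i-f_0)+(f_s-f_i)/2}{f_i}=\frac12.$$
The ratios $f_{k-1}/f_k$ have product $1/2$, so the AM–GM inequality gives $\sum_ka_k\le s(1-2^{-1/s})$. This bound equals $\ln2\int_0^12^{-u/s}\,du$, which increases with $s$. So it is at most $1/(2\rho_K)$. Take $P_k\propto a_k$. ∎

We now prove the theorem. The convex set $\mathcal C$ contains a positive multiple of $\mathbf 1$, so $\lambda+\epsilon\mathbf 1\in\rho_K\mathcal C$ for some $\epsilon>0$. Write $\lambda^E+\epsilon\mathbf 1=\rho_K\sum_m\mu_mz_m$ with $z_m\in\operatorname{conv}Z_m$.

Since $w\ge v^k$ on $I$, equation (2) and Lemmas 3 and 4 give
$$w\cdot D(t)\ge\sum_kP_k\sum_mU_m\,v^k\cdot g_m(\pi^k)\ge\rho_K\sum_mU_m\sum_{i\in I}w_iz_{m,i}\ge\rho_K\sum_mU_m\,w^+\cdot z_m-B^2R^2.$$
The last step uses $w_i^+\le BR$ outside $I$ and $\|z_m\|_1\le B$. The resulting bound also holds when $I$ is empty. By (6) with $y=Q(t)$,
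$$\mathbf E\big[Q(t)\cdot(Q(t+1)-Q(t))\mid\mathcal F_t\big]\le-\epsilon\|w^+\|_1+B^2\,\mathbf ER^2.$$

Each $Q_i$ is a sum of entries of $w$, so $\|Q\|_2\le\sqrt K\|w^+\|_1$. For $Q\neq0$ and any vector $e$,
$$\|Q+e\|_2\le\|Q\|_2+\frac{2Q\cdot e+\|e\|_2^2}{2\|Q\|_2}.$$
With (7), this shows that $V=\|Q\|_2$ has drift at most $-\epsilon/\sqrt K+O(1/V)$. Lemma 1 completes the proof. ∎

### C. Proof of Theorem 3

Consider an order whose first type is $b$. By (3), it gives two type-$b$ steps to each agent of type $m\ge b$ and one to every other agent. After that nothing else fits. Since $2q^{K+1}=q$, the mean number of steps allocated is
$$n\sum_{m=1}^Kq^m+n\sum_{m=b}^Kq^m=n\,\frac{q+q^b-2q^{K+1}}{1-q}=\frac{nq^b}{1-q}.$$
Take $w_i=q^{-i}\le2$. Every nonempty order then has $w\cdot g(\pi)=n/(1-q)=2Kn\rho_K$, whereas $w\cdot\lambda=2Kn\alpha$.

So the $\ell_1$ distance from $\lambda$ to $\mathbf G$ is at least $Kn(\alpha-\rho_K)$. For large $n$ this exceeds $\Delta=O(\sqrt{n\ln n})$, and Thm. 1(b) rules out stability. ∎

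### D. Proof of Theorem 4

We first show that customers cannot prevent the quotas from being met. We then bound the quotas from below and propagate the bound down each tree.

**Lemma 5.** *Every step that Earmarking selects for release fits some agent. Hence $D_i(t)=\min\{Q_i(t),H_i(t)\}$ under every customer rule.*

*Proof.* Let $\Psi=\sum_{i:r_i>0}e^{\eta d_i}$. Initially $d_i\le-\Lambda$ whenever $r_i>0$, so $\Psi\le1/2$. As long as $\Psi\le1/2$, each type with $r_i>0$ has $d_i<0$ and hence $Y_i>0$. It then fits an agent carrying its earmark. So it suffices to show that $\Psi$ never increases.

Suppose type $i$ is released and the customer picks an agent with $y\le B$ unassigned hours. Afterwards this agent contributes $y-x_i$ to $Y_i$ if $y\ge2x_i$, and $0$ otherwise. The contribution is thus at least $y-2x_i$. In the equal-size case $y$ is an integer and the contribution is exactly $y-1$.

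If the agent was already earmarked $i$, then $d_i$ falls by at least $\kappa$ and no other deficit changes. Otherwise $d_i$ falls by at least $y+\kappa$, and at most one other deficit rises, by $y$. If that deficit occurs in $\Psi$, it was at most $d_i$. Using $e^z\le1+z+z^2$ for $z\le1$, the change in $\Psi$ is at most
$$e^{\eta d_i}\big(e^{-\eta(y+\kappa)}+e^{\eta y}-2\big)\le e^{\eta d_i}\big(-\eta\kappa+2\eta^2(B+\kappa)^2\big)=0.$$
Removing a term when $r_i$ reaches zero only lowers $\Psi$. ∎

*Quotas.* The vectors $H(t)$ are i.i.d. and independent of the arrivals. Fix $i$, let $j=j(i)$, and let $Y_i$ have its initial value. For $0<\theta<1/B$, put
$$\phi=\frac{\theta}{\beta x_i},\qquad s_m=\psi_{m,i}(1-e^{-\phi h_m}).$$
Then $(1-\theta B)\phi h_m\psi_{m,i}\le s_m\le\theta B$. By independence, (4), and (5),
$$\mathbf Ee^{-\phi Y_i}=\prod_m\mathbf E(1-s_m)^{U_m}\le\exp\Big(-\sum_m\mu_ms_m(1-s_m)\Big)\le\exp\Big(-\frac{\theta(1-\theta B)^2\lambda_j}{\alpha\beta}\Big).$$
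Since $H_i\ge Y_i/(\beta x_i)-\Lambda-1$,
$$\ln\mathbf Ee^{\theta(A_j-H_i)}\le\theta\lambda_j\Big[1+\theta-\frac{(1-\theta B)^2}{\alpha\beta}\Big]+\theta(\Lambda+1).$$

Because $\alpha\beta<1$, we can fix $\theta$ so that the bracket is negative. Write the first term as $-3c_1\lambda_j$. Since $\Lambda+1=O(\ln2K)$, a large enough $c_0$ ensures
$$\mathbf Ee^{\theta(A_j-H_i)}\le\nu:=e^{-2c_1\lambda_{\min}},\qquad K\nu\le\tfrac12,\qquad\frac{2K^2\nu}\theta\le e^{-c_1\lambda_{\min}}\le K^{-2}.\tag{10}$$

*Induction over depths.* Fix a path from a root, label its steps by their depths $0,1,\dots$, and write $A$ for the arrivals of this task type. Put $X_{-1}=0$ and
$$X_k(t)=\sum_{l=0}^kL_l(t-k+l)=X_{k-1}(t-1)+L_k(t),\qquad t\ge k.$$
By (1) and induction on $k$, the number of depth-$k$ steps that are newly ready at epoch $t>k$ is $A(t-k)+X_{k-1}(t-2)-X_{k-1}(t-1)$. By Lemma 5, $L_k(t)$ is the positive part of the sum of this number and $L_k(t-1)-H_k(t)$. Therefore
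$$X_k(t)=\max\big\{X_{k-1}(t-1),\ X_k(t-1)+A(t-k)-H_k(t)\big\}.$$

The variable $L_l(t)$ depends only on the initial state, the arrivals up to $t-l$, and the quotas up to $t$. So $X_k(t-1)$ is independent of $(A(t-k),H_k(t))$. Also $X_k(k)$ is bounded in terms of the initial state. Hence $m_k(t)=\mathbf Ee^{\theta X_k(t)}$ is finite and satisfies
$$m_k(t)\le m_{k-1}(t-1)+\nu\,m_k(t-1).$$
Induction on $k$ gives $\limsup_tm_k(t)\le(1-\nu)^{-(k+1)}\le1+2K\nu$.

Finally, $L_k\le X_k\le(e^{\theta X_k}-1)/\theta$. Summing over all step types gives $\limsup_t\mathbf EL(t)\le2K^2\nu/\theta$. The stated bound follows from (10) and $K\ge N$. Stability follows from $\|Q(t)\|_1\le L(t)+BR(t)$. ∎

### E. Proof of Theorem 5

The customer rule for a type-$i$ step is as follows.

1. If some agent of type less than $i$ is idle, choose an idle agent of the largest such type.
2. Otherwise call the step an *overflow*. Choose a non-idle agent that it fits, if there is one. Failing that, choose an idle agent of the largest type.

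Break ties by a fixed numbering of the agents. By (3), an agent chosen in case 1 can take nothing more.

**Lemma 6.** *In every epoch there is a $c\in[K]$ such that*
$$\sum_{i\le c}(D_i-U_i)+2\sum_{i>c}(D_i-U_i)\le U_c+1.\tag{11}$$

*Proof.* Let $O$ be the number of overflow steps. An agent with two steps has two overflow steps, so $2\sum_i(D_i-U_i)\le O$. It suffices to find $c$ with
$$O\le1+\sum_{i\le c}D_i-\sum_{m<c}U_m.\tag{12}$$
If $O=0$, take $c=1$. So assume $O>0$.

Call an agent *open* if it has exactly one step and that step is an overflow. The type of an overflow step is at most the type of every agent idle at its release. If a type-$m$ agent is open, then its step has type at most $m$, and no idle agent has type above $m$. So an overflow released while some agent is idle has type at most $m$, and it fits the open agent by (3). It follows that at most one agent is open at any time. Consequently, at most one step is allocated after the idle agents run out.

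The first overflow goes to an idle agent. Consider the last overflow released while some agent is idle, and let $c$ be the smallest type of an idle agent just before that release. A type-$c$ agent has been idle throughout the epoch so far. Hence all overflow steps up to and including this one have type at most $c$. There are at least $O-1$ of them.

Every agent of type below $c$ has already received a step. Its first step was neither an overflow nor of type above $c$, since in either case the rule would have preferred the idle type-$c$ agent. These agents therefore account for a further $\sum_{m<c}U_m$ steps of type at most $c$. This proves (12). ∎

For $t\ge1$ we have $D_i(t)\ge A_i(t)-L_i(t)$. Put $\mathcal E=\|A(t)-\lambda\|_1+\|U(t)-\mu\|_1$. Since $\lambda_i-\mu_i=(2\alpha-1)\mu_i\ge0$, the left side of (11) is at least $(2\alpha-1)\bar\mu-2\mathcal E-2L(t)$. The right side is at most $\mu_1+\mathcal E+1$, and $\mu_1=2(1-q)\bar\mu\le(2\ln2)\bar\mu/K$. Thus
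$$L(t)\ge\Big(\alpha-\frac12-\frac{\ln2}K\Big)\bar\mu-\frac{3\mathcal E+1}2.$$
By the Chernoff bound for Poisson variables, $(3\mathcal E+1)/2\le(1-\ln2)\bar\mu/K$ with probability $1-e^{-\Omega(n)}$. This event depends only on $A(t)$ and $U(t)$. ∎

### F. Proof of Theorem 6

The proof of Thm. 1(b) uses only two properties of fitting. An agent takes at most $B$ steps, and a step that does not fit on one load does not fit on a larger load. It therefore applies to inflexible agents, with $B$ any bound on the number of steps per agent.

For $i,m\in[K]$, let a type-$i$ step need $(2^i,2^{-i})$ hours of the two skills, and let a type-$m$ agent offer $2^K(2^m,2^{-m})$. Take independent Poisson processes with $\mu_m=n$ and $\lambda_i=\alpha2^Kn$. A type-$m$ agent can serve $2^K$ type-$m$ steps, so $\lambda\in\alpha\mathcal C$.

An order beginning with $b$ gives a type-$m$ agent exactly $2^{K-|m-b|}$ steps of type $b$. This exhausts one of its skills, so nothing else fits. Hence every point of $\mathbf G$ has coordinate sum less than $3\cdot2^Kn$, while $\lambda$ has coordinate sum $\alpha K2^Kn$. For $\alpha>3/K$, the distance from $\lambda$ to $\mathbf G$ is $\Omega(n)$, which exceeds $\Delta=O(\sqrt{n\ln n})$ for large $n$. ∎
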